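# Principal Flows at Vanishing Scale: A Sharp Smoothness Threshold and Minimax Rates

Claude

*Autonomous unpublished manuscript*

We study how accurately a principal flow can be recovered when its scale parameter tends to zero. For data with a positive density $f$ on a $d$-dimensional Riemannian manifold, $d\ge2$, the limiting curves follow an eigenvector of $\operatorname{Hess}f-\frac13 f\operatorname{Ric}$. We assume that the starting point is fixed, that the relevant eigenvalue is simple, and that $f$ has Hölder smoothness $\beta>2$. The eigenvector field need not be Lipschitz when $\beta<3$. Nevertheless, its integral curve is unique and uniformly consistently estimable over local Hölder classes if and only if $\beta\ge5/2$. For $\beta>5/2$, the minimax risk in the supremum norm is of exact order
$$n^{-4(\beta-2)/(4\beta+2d-1)}+(\log n/n)^{(\beta-1)/(2\beta+d)}.$$
Thus, for $\beta\geq3$, a curve defined by second derivatives can be estimated as accurately as a first derivative. In the plane with $\beta=4$, this improves the rate $n^{-2/9}$ known for integral curves of Hessian eigenvectors to $(\log n/n)^{3/10}$. As a by-product, $C^{2,1/2}$ is the exact Hölder regularity at which the lines of a simple principal curvature of a hypersurface become unique.

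KEY WORDS: Integral curve; Lines of curvature; Local covariance; Minimax lower bound; Scale space; Young integral.

## 1. INTRODUCTION

Many descriptions of multivariate variation are curves, obtained by estimating a direction at each point and then following it. The difficulty of the problem depends on where the directions come from. Three sources have received particular attention:

1. Noisy measurements of a vector field. Limit theory and minimax rates are available in Euclidean space (Koltchinskii, Sakhanenko, and Cai 2007; Sakhanenko 2011), and limit theory on manifolds (Chang, Hu, and Mostajeran 2026).
2. Derivatives of a density, such as its gradient (Arias-Castro and Qiao 2026) or an eigenvector of its Hessian (Qiao and Polonik 2016).
3. Local principal component analysis at a scale $h$. This gives the principal flows of Panaretos, Pham, and Yao (2014) and their fixed boundary variant (Yao, Xia, and Fan 2019).

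Panaretos, Pham, and Yao (2014, sec. 7) recommend viewing principal flows over a whole range of scales. They suggest that essentially all scales might be examined at once, and single out $h\to0$ as a case worth studying. In that limit the third source reduces to the second, because the anisotropic part of a local covariance is governed by the Hessian of the density. A connection of this kind is familiar in Euclidean ridge estimation (e.g., Ozertem and Erdogmus 2011).

The closest result known to us is therefore that of Qiao and Polonik (2016). For a planar density with four derivatives, they estimate an integral curve of a Hessian eigenvector with error $O_P\{(nb^5)^{-1/2}\}$ at bandwidth $b$. Under their conditions this is at best $n^{-2/9}$. The usual stability argument behind such results needs a Lipschitz direction field, and hence three derivatives of the density.

This article determines how far the passage to fine scales can be taken. After identifying the limit (Section 2), we show that the smoothness needed to determine it is exactly $5/2$ (Section 3). Below this value, no procedure recovers principal flows uniformly over small scales and over a Hölder class. Above it, we find the minimax rate, including its logarithmic factor, and an estimator that attains it (Section 4). The conclusions extend to higher order flows (Section 5) and have a consequence for classical surface theory (Section 6). Throughout, the density is positive near the curve, the eigenvalue is simple there, and the starting point is given.

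Several of the tools have precedents. Averaging an irregular field along a curve and applying the inequality of Young (1936) is the method of Catellier and Gubinelli (2016). Colombo, Hess-Childs, and Rowan (2026) use Young integrals to study a uniqueness threshold for random fields. Here the averaging is deterministic and comes from the symmetry of third derivatives. That rapid oscillations can create a second-order drift is classical (Kurzweil and Jarník 1987). Quadratic bias correction and lower bounds from random signs come from the estimation of integral functionals (Bickel and Ritov 1988; Birgé and Massart 1995).

## 2. FINE-SCALE FLOWS

### 2.1 Preliminaries

Let $M$ be a smooth complete Riemannian manifold of dimension $d\ge2$, with metric $\langle\cdot,\cdot\rangle$. We observe independent points $X_1,\dots,X_n$ with density $f$ relative to volume. Define the self-adjoint operator field
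$$A_f=\operatorname{Hess}f-\tfrac13f\operatorname{Ric}.$$
Write $\lambda_f$ for its largest eigenvalue and $e_f$ for a corresponding unit eigenvector.

We work near an arbitrary smooth positive density $f_0$. Fix $\bar x\in M$ and an embedded integral arc of $e_{f_0}$, of length $T$ and starting at $\bar x$, along which $\lambda_{f_0}$ is simple. For small $T$, this only requires simplicity at $\bar x$.

Choose flow-box coordinates, with coordinate vectors $v_1,\dots,v_d$, in which $\bar x=0$ and $e_{f_0}\equiv v_1$. Let $G$ be the metric matrix and $w=(\det G)^{1/2}$. Let $B_j$ be the closed Euclidean $jr$-neighborhood of $[0,T]v_1$, where $r$ is small enough that $B_4$ lies in the chart. Derivatives $D$, convolutions, and norms refer to these coordinates. On $B_4$, Euclidean and Riemannian distances are equivalent.

Fix $\eta>0$ so small that the following holds. Wherever the derivatives of $g-f_0$ of order at most two are bounded by $2\eta$ in $B_4$, both $g$ and the spectral gap at $\lambda_g$ exceed a fixed positive constant, and $e_g$ can be signed so that
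$$|e_g-v_1|\le\min(1/2,\ r/T).\tag{1}$$
For $\beta>2$ and any fixed $L>0$, put
$$\mathcal F_\beta=\{\text{densities } f:\ \|f-f_0\|_{C^2(B_4)}\le\eta,\ \ \|f-f_0\|_{C^\beta(B_4)}\le L\},\qquad \alpha=\min(\beta-2,1).$$
Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on these fixed choices, but not on $f$, $n$, or a bandwidth.

### 2.2 Principal Flows at Scale $h$

Let $K\not\equiv0$ be smooth, nonincreasing, and compactly supported on $[0,\infty)$. The local tangent covariance is
$$\Sigma_h(x)=\frac{E[(\log_xX\otimes\log_xX)\,K(\operatorname{dist}(x,X)/h)]}{E[K(\operatorname{dist}(x,X)/h)]}.$$
Its sample version uses empirical averages. Let $W_h$ be its leading unit eigenvector, signed to have positive first coordinate, multiplied by the leading eigenvalue.

The forward half of the principal flow of Panaretos, Pham, and Yao (2014) maximizes the work $\int\langle\dot\gamma,W_h(\gamma)\rangle dt$. The candidates are the simple unit-speed $C^2$ curves of length at most $T$ that leave $\bar x$ in the direction of $W_h(\bar x)$. We take them to lie in $B_2$, and extend shorter curves constantly to $[0,T]$. The backward half is treated in the same way.

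A family of candidates $\gamma_{f,h}$ is *near-optimal* if its work is $1-o(1)$ times the supremum as $h\to0$. Such families always exist, and exact maximizers qualify whenever the supremum is attained.

### 2.3 Definition of Fine-Scale Flows

**Definition 2.1 (Fine-Scale Flow).** A fine-scale flow of $f\in\mathcal F_\beta$ is a solution of
$$\dot\gamma=e_f(\gamma),\qquad\gamma(0)=\bar x,\qquad 0\le t\le T.\tag{2}$$
When there is only one, it is denoted by $\gamma_f$.

Solutions exist by Peano's theorem. By (1), they stay in $B_1$, and their first coordinate increases with speed at least $1/2$.

**Proposition 2.1.** Let $f\in\mathcal F_\beta$ with $\beta>2$. Every near-optimal family is relatively compact in the supremum norm, and all its limit points as $h\to0$ are fine-scale flows. The same holds almost surely for the sample version if $h_n\to0$ and $nh_n^{d+4}/\log n\to\infty$.

## 3. DETERMINATION OF FINE-SCALE FLOWS

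For $\beta<3$, the field in (2) is only known to be Hölder continuous, which for a general field does not ensure uniqueness. The additional structure here is that $(\operatorname{Hess}u)\dot\gamma$ is the derivative of $\operatorname{grad}u$ along $\gamma$, as in Rodrigues' formula for lines of curvature.

To use this structure, write $f=g+u$ with $g$ smooth, and put $e=e_g$ and $U=\operatorname{grad}u=G^{-1}\nabla u$. Let $S$ equal $(\lambda_g-A_g)^{-1}$ on $e^\perp$ and zero on $e$. Define a matrix field $P$ and a symmetric vector-valued bilinear form $Q$ by
$$P=(De)S-D_eS,\qquad Q(p,p)=-\langle e,p\rangle S^2p-\tfrac12\langle Sp,Sp\rangle e.\tag{3}$$
Lemma A.1 shows that the corrected curve
$$z=\gamma-(SU)(\gamma)\tag{4}$$
has velocity approximately $e+PU+Q(D_eU,D_eU)$. Second derivatives of $u$ now enter only quadratically. An oscillation of wavelength $\ell$ and amplitude $\ell^\beta$ therefore produces a drift of order $\ell^{2(\beta-2)}$. This drift exceeds the wavelength precisely when $\beta<5/2$.

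**Theorem 3.1 (Uniqueness Threshold).**

(a) If $\beta\ge5/2$, every $f\in\mathcal F_\beta$ has exactly one fine-scale flow, and
$$\|\gamma_f-\gamma_{\tilde f}\|_\infty\lesssim\|f-\tilde f\|_{C^1(B_3)}^{\nu},\qquad f,\tilde f\in\mathcal F_\beta.$$
Here $\nu=2\alpha/(1+\alpha)$ if $\beta>5/2$. If $\beta=5/2$, then $\nu$ is a positive constant depending on the class.

(b) If $2<\beta<5/2$, some $f\in\mathcal F_\beta$ has two distinct fine-scale flows.

For $\beta\ge5/2$, the families in Proposition 2.1 consequently converge. For $\beta\ge3$, their limit is a Lipschitz function of the density in the $C^1$ norm.

## 4. ESTIMATION OF FINE-SCALE FLOWS

Let
$$R_n(\beta)=\inf_{\hat\gamma}\sup_fE_f\|\hat\gamma-\gamma_f\|_\infty,$$
where the infimum is over all estimators and the supremum is over those $f\in\mathcal F_\beta$ that have a unique fine-scale flow.

**Theorem 4.1 (Minimax Risk).**

(a) If $2<\beta<5/2$, then $\inf_nR_n(\beta)>0$.

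(b) If $\beta=5/2$, then $R_n(\beta)\lesssim n^{-c}$ for some $c>0$.

(c) If $\beta>5/2$, then for large $n$,
$$R_n(\beta)\asymp r_n:=n^{-\frac{4(\beta-2)}{4\beta+2d-1}}+\Big(\frac{\log n}{n}\Big)^{\frac{\beta-1}{2\beta+d}}.$$

For each $n$, the lower bounds hold on a finite set of $C^\infty$ densities in $\mathcal F_\beta$.

The first term of $r_n$ dominates below the root in $(5/2,3)$ of $4\beta^2+(2d-11)\beta-(6d+1)$. For $d=2$, this root is about $2.88$. The transition at $5/2$ is discontinuous: the exponent tends to $2/(2d+9)$ from above and is zero below.

The lower bounds also constrain the original flows at positive scales.

**Corollary 4.1.** Choose a near-optimal population family $\gamma_{f,h}$ for each smooth $f\in\mathcal F_\beta$. For all large $n$, the quantity
$$\liminf_{h\to0}\ \inf_{\hat\gamma}\ \sup_fE_f\|\hat\gamma-\gamma_{f,h}\|_\infty$$
is bounded below by a positive constant if $2<\beta<5/2$, and by a positive multiple of $r_n$ if $\beta>5/2$.

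### 4.1 An Optimal Estimator

Set
$$b=(\log n/n)^{1/(2\beta+d)},\qquad\ell=n^{-2/(4\beta+2d-1)}.\tag{5}$$
Let $\varphi$ be a smooth even probability density supported in the unit ball, and let $\varphi_b=b^{-d}\varphi(\cdot/b)$. For functions of time, $[\cdot]_s$ is the $s$-Hölder seminorm and $\|\cdot\|_s=\|\cdot\|_\infty+[\cdot]_s$. Whenever $\alpha>1/2$, we fix $\theta\in(1-\alpha,1/2)$.

**Algorithm 1**

(A) From half of the sample, form a kernel estimate of $f$ with bandwidth $b$, weights $1/w(X_i)$, and a smooth compactly supported kernel of order at least $\beta$. Let $\tilde f\in\mathcal F_\beta$ minimize the $C^1(B_3)$ distance to it, within $1/n$. If $\beta=5/2$ or $\beta\ge3$, return $\gamma_{\tilde f}$.

(B) If $5/2<\beta<3$, put $g=\tilde f*\varphi_b$ and form $e,S,P,Q$ as in Section 3. For a sufficiently large constant $C_0$, let $\mathcal C$ consist of the Lipschitz curves $\xi:[0,T]\to B_{3/2}$ with
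$$|\xi(0)|\le C_0b^{1+\alpha},\qquad|\dot\xi-e(\xi)|\le C_0b^{2\alpha}\ \text{ a.e.}$$
Define the residual
$$\rho(\xi)(t)=\xi(t)-\int_0^te(\xi(s))\,ds.\tag{6}$$

(C) Put $k_0=\lceil2/(\alpha-\theta)\rceil$ and $m=n/(8k_0)$. From the remaining data, take $2k_0$ disjoint batches with independent Poisson$(m)$ sizes. If there are too few observations, return $\gamma_g$. Otherwise set $\xi_0=\gamma_g$.

(D) For $k=0,\dots,k_0-1$, use two new batches to form
$$\hat U^{(j)}=\operatorname{grad}\Big\{\frac1m\sum_{X\in\text{batch }j}\frac{\varphi_\ell(\cdot-X)}{w(X)}-g*\varphi_\ell\Big\},\qquad j=1,2,$$
$$\hat J(\xi)(t)=\int_0^t\big\{P\hat U^{(1)}+Q(D_e\hat U^{(1)},D_e\hat U^{(2)})\big\}(\xi(s))\,ds.$$
Let $\xi_{k+1}$ minimize $\|\rho(\xi)-\hat J(\xi_k)\|_\theta$ over $\xi\in\mathcal C$, within $1/n$.

(E) Return $\xi_{k_0}$.

Approximate minimizers may be taken from countable dense subsets, so the estimator is measurable.

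## 5. HIGHER ORDER FINE-SCALE FLOWS

The $k$th principal flow is defined using the $k$th eigenpair of $\Sigma_h$. By (A.1) below, all eigenvalues of $\Sigma_h$ agree to leading order, and its $k$th eigenvector converges to that of $A_f$ when the corresponding eigenvalue is simple. The remaining proofs use only that $S$ is self-adjoint and invertible on $e^\perp$, and never that it is positive. All the preceding statements therefore hold for any simple eigenvalue of $A_f$.

## 6. EXAMPLES

### 6.1 Euclidean Space

Here $A_f$ is the ordinary Hessian. For $d=2$ and the second eigenvalue, the solutions of (2) are the curves of Qiao and Polonik (2016), parameterized by arc length. With four bounded derivatives, Theorem 4.1 gives the rate $(\log n/n)^{3/10}$ in place of $n^{-2/9}$, and shows that no further uniform improvement is possible.

### 6.2 The Sphere

On the unit sphere, $A_f$ has the same eigenvectors as $\operatorname{Hess}f+fI$. When $f$ is a support function, the latter is the inverse shape operator. This gives a purely geometric consequence.

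**Corollary 6.1.** Let $d\geq2$ and $0<a<1$. If $a\ge1/2$, the direction field of a simple principal curvature is uniquely integrable on every $C^{2,a}$ hypersurface in $\mathbb R^{d+1}$. If $a<1/2$, this fails on some strictly convex $C^{2,a}$ hypersurface.

## 7. DISCUSSION

Recovering a direction field and recovering its flow turn out to be quite different problems. The field $e_f$ can be estimated uniformly at a polynomial rate for every $\beta>2$. Its flow cannot be estimated uniformly at all when $\beta<5/2$, and can be estimated faster than the Hessian when $\beta>5/2$. Uniform guarantees over all scales must therefore assume more smoothness than is needed to define the directions.

Some questions remain. We have not determined the optimal exponent at $\beta=5/2$. Algorithm 1 uses knowledge of the class and is not designed for fast computation. Finally, sample principal flows are consistent for $\beta\ge5/2$ at the scales of Proposition 2.1, but we do not claim that any choice of $h$ makes them attain $r_n$.

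## APPENDIX: PROOFS OF FORMAL STATEMENTS

### A.1 The Limit

*Proof of Proposition 2.1.* In normal coordinates at $x$, the volume density is $1-\operatorname{Ric}(v,v)/6+O(|v|^3)$. Near zero, $\log_xX$ therefore has Lebesgue density
$$f(x)+df_x(v)+\tfrac12\langle A_fv,v\rangle+o(|v|^2),$$
uniformly for $x\in B_2$. Let $m_0,m_2,m_4$ be the integrals of $1,y_1^2,y_1^2y_2^2$ against $K(|y|)dy$. Odd moments vanish, and
$$\int yy^\top(y^\top Ay)K(|y|)\,dy=m_4\{(\operatorname{tr}A)I+2A\}.$$
Consequently, for a scalar function $s_h$,
$$\Sigma_h=s_hI+\frac{m_4h^4}{m_0f}\{A_f+o(1)\},\qquad s_h=\frac{m_2}{m_0}h^2+O(h^4).\tag{A.1}$$
Bernstein's inequality on a polynomially fine grid shows that, almost surely, the sample version differs from $\Sigma_h$ uniformly by $O\{h^2(\log n/(nh^d))^{1/2}\}=o(h^4)$. In both cases, $m_0W_h/(m_2h^2)\to e_f$ uniformly.

The numerator of $\Sigma_h$ is $C^2$ in $x$. For small $h$, the integral curve of its leading unit eigenvector is thus a candidate, by (1), and has normalized work $T-o(1)$. A near-optimal curve $\gamma$ of length $T_h\le T$ must then satisfy
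$$T-o(1)\le T_h-\tfrac12\int_0^{T_h}\langle\dot\gamma-e_f(\gamma),\dot\gamma-e_f(\gamma)\rangle\,dt.$$
Hence $T_h\to T$ and the integral tends to zero. The Arzelà–Ascoli theorem and the integral form of (2) finish the proof. □

### A.2 Stability

Let $a$ be continuous and $y$ Lipschitz, with moduli of continuity $\omega_a$ and $\omega_y$. Put $\tau=t-s$ and $\tau_j=2^{-j}\tau$. Comparing successive dyadic Riemann sums gives Young's inequality,
$$\Big|\int_s^t(a-a(s))\,dy\Big|\le\sum_{j\ge1}2^j\omega_a(\tau_j)\omega_y(\tau_j).\tag{A.2}$$
For $\alpha>1/2$, we have $\alpha+\theta>1$, and so
$$\Big\|\int_0^\cdot a\,dy\Big\|_\theta\lesssim\|a\|_\alpha\|y\|_\theta.\tag{A.3}$$
If also $\alpha<1$, $|\dot y|\lesssim\varepsilon$, and $|y|\lesssim\varepsilon\sigma$ with $\sigma\le1$, then $\omega_y(\tau)\lesssim\varepsilon\min(\tau,\sigma)$. The sum in (A.2) is then $O([a]_\alpha\varepsilon\sigma^\alpha\tau)$. Since $\min(\tau,\sigma)\le\tau^\theta\sigma^{1/2}$, we obtain
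$$\Big\|\int_0^\cdot a\,dy\Big\|_\theta\lesssim\varepsilon\big([a]_\alpha\sigma^\alpha+\|a\|_\infty\sigma^{1/2}\big).\tag{A.4}$$

In coordinates,
$$A_u=D(\operatorname{grad}u)+N_u,\tag{A.5}$$
where the matrix $N_u$ is linear in $(u,\nabla u)$ with smooth coefficients.

In this subsection, $b$ is any sufficiently small positive number. Suppose that $f,\tilde f\in\mathcal F_\beta$ and $\|f-\tilde f\|_{C^1(B_3)}\lesssim b^{1+\alpha}$. Put $g=\tilde f*\varphi_b$ and $u=f-g$. The standard mollifier estimates give, on $B_2$,
$$\|g\|_{C^{2+\alpha}}+\|u\|_{C^{2+\alpha}}\lesssim1,\quad\|u\|_{C^j}\lesssim b^{2+\alpha-j}\ (j=1,2),\quad\|g\|_{C^j}\lesssim b^{2+\alpha-j}\ (j=3,4).\tag{H}$$
In particular, $\|g-f_0\|_{C^2(B_2)}\le2\eta$. The fields $A_g,e,S,Q$ are smooth functions of $x$ and the 2-jet of $g$. They are therefore bounded in $C^\alpha$, and their derivatives of order $j=1,2$ are $O(b^{\alpha-j})$. It follows that $P=O(b^{\alpha-1})$ and $DP=O(b^{\alpha-2})$.

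**Lemma A.1.** Let $f=g+u\in\mathcal F_\beta$, with $g$ smooth and $\|u\|_{C^2}$ sufficiently small. Let $\gamma$ solve (2), let $z$ be given by (4), and put $p=A_u(\gamma)\dot\gamma$. With fields evaluated at $\gamma$,
$$\dot z=e+SN_u\dot\gamma-(D_{\dot\gamma}S)U+Q(p,p)+O(|p|^3).\tag{A.6}$$
Under (H), with $q=(U\circ\gamma)'$,
$$\dot z=e(z)+(PU)(z)+Q_z(q,q)+O(b^{3\alpha}+b^{1+\alpha}).\tag{A.7}$$
In particular, $|z-\gamma|\lesssim b^{1+\alpha}$ and $|\dot z-e(z)|\lesssim b^{2\alpha}$.

*Proof.* The eigenvector equation reads $(\lambda_f-A_g)\dot\gamma=p$. Its components along and orthogonal to $e$ give
$$(\lambda_f-\lambda_g)\langle e,\dot\gamma\rangle=\langle e,p\rangle,\qquad\dot\gamma_\perp=Sp-(\lambda_f-\lambda_g)S^2p+O(|p|^3).$$
Unit speed gives $\langle e,\dot\gamma\rangle=1-\frac12\langle Sp,Sp\rangle+O(|p|^3)$. Thus $\dot\gamma=e+Sp+Q(p,p)+O(|p|^3)$. By (A.5), $q=p-N_u\dot\gamma$, and differentiating (4) proves (A.6).

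Under (H), the quantities $p$, $q$, and $\dot\gamma-e$ are $O(b^\alpha)$, while $U$ and $N_u$ are $O(b^{1+\alpha})$. Within the error of (A.7), we may therefore drop $SN_u\dot\gamma$, replace $D_{\dot\gamma}S$ by $D_eS$, and replace $p$ by $q$. Taylor's formula gives
$$e(\gamma)=e(z)+\{(De)SU\}(\gamma)+O(b^{\alpha-2}b^{2+2\alpha}).$$
Finally, $x\mapsto(PU)(x)+Q_x(q,q)$ has Lipschitz constant $O(b^{2\alpha-1})$. Moving its argument from $\gamma$ to $z$ costs $O(b^{3\alpha})$. □

Although $De$ may be as large as $b^{\alpha-1}$, its integral along an approximate flow is much smaller. Put $\mu=\log(1/b)$ and $\omega(\tau)=\min(\tau^{1/2},b^{-1/2}\tau)$.

**Lemma A.2.** Assume (H) and $\alpha\ge1/2$. On a subinterval of $[0,T]$, let $\xi,\tilde\xi$ be Lipschitz curves in $B_2$ whose velocities differ from $e$ by $O(b^\alpha)$. Suppose that $\delta=\xi-\tilde\xi$ satisfies $|\delta|\le3b$. Then $e(\xi)-e(\tilde\xi)=\dot\Lambda\delta$ for a Lipschitz matrix function $\Lambda$ with
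$$\omega_\Lambda(\tau)\lesssim\begin{cases}\tau^\alpha,&\alpha>1/2,\\ \omega(\tau)+\mu\tau,&\alpha=1/2.\end{cases}$$
If $\alpha>1/2$ and the interval starts at zero, then on that interval
$$\|\xi-\tilde\xi\|_\theta\lesssim\|\rho(\xi)-\rho(\tilde\xi)\|_\theta.\tag{A.8}$$

*Proof.* Differentiating $A_ge=\lambda_ge$ and $\langle e,e\rangle=1$ gives $D_ve=S(D_vA_g)e+O(|v|)$. By (A.5) and the symmetry of $D^2(\operatorname{grad}g)$,
$$(D_vA_g)e=(D_eA_g)v+O(|v|).$$
Hence $De=S\,D_eA_g+O(1)$.

For $\zeta=\tilde\xi+\kappa\delta$ with $0\le\kappa\le1$, Hölder continuity of $e$ gives $\dot\zeta=e(\zeta)+O(b^\alpha)$. Therefore
$$De(\zeta)=S(\zeta)(A_g\circ\zeta)'+O(1+b^{2\alpha-1}),$$
and the remainder is bounded. Set $\dot\Lambda=\int_0^1De(\zeta)\,d\kappa$ and apply (A.2) to $\int S(\zeta)\,d(A_g\circ\zeta)$. If $\alpha>1/2$, the sum is $O(\tau^{2\alpha})$. If $\alpha=1/2$, it is at most a multiple of
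$$\sum_j2^j\omega(\tau_j)^2=\tau\sum_j\min(1,\tau_j/b)\lesssim\mu\tau.$$
This proves the bounds on $\omega_\Lambda$.

For (A.8), write $\delta=\int d\Lambda\,\delta+R$, where $R=\rho(\xi)-\rho(\tilde\xi)$. On an interval of length at most $\tau_0$ starting at $s$, (A.2) gives
$$[\delta]_\theta\le[R]_\theta+C\tau_0^{\alpha-\theta}\big(|\delta(s)|+\tau_0^\theta[\delta]_\theta\big).$$
For a small fixed $\tau_0$, the last term can be absorbed on the left. Iterate over at most $\lceil T/\tau_0\rceil$ intervals, starting from $\delta(0)=R(0)$. □

*Proof of Theorem 3.1(a).* Let $\gamma,\tilde\gamma$ be any fine-scale flows of $f,\tilde f$, and put $\varepsilon=\|f-\tilde f\|_{C^1(B_3)}$. Since the curves are bounded, we may assume that $\varepsilon$ is small. Take any small $b>0$ with $b^{1+\alpha}\ge\varepsilon$. Both densities satisfy (H) with the same $g=\tilde f*\varphi_b$. Let $z,\tilde z$ be the corrected curves, and let $\delta=z-\tilde z$.

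Suppose first that $\alpha>1/2$. By Lemma A.1, both residuals have $\theta$-norm $O(b^{2\alpha})$. On the maximal initial interval where $|\delta|\le3b$, (A.8) gives $|\delta|\lesssim b^{2\alpha}=o(b)$. That interval must be all of $[0,T]$, so $\|\gamma-\tilde\gamma\|_\infty\lesssim b^{2\alpha}$. Take $b^{1+\alpha}=\varepsilon$, or let $b\to0$ if $\varepsilon=0$.

Now let $\alpha=1/2$, and suppose that $|\gamma(t_0)-\tilde\gamma(t_0)|\le b$. Then $|\delta(t_0)|\le2b$. Consider an interval starting at $t_0$, of length at most $c/\mu$, on which $|\delta|\le3b$. There $\dot\delta=\dot\Lambda\delta+O(b)$. For a constant $H\ge1$, let $Z<\infty$ be the smallest number such that
$$\omega_\delta(\tau)\le Z\{\omega(\tau)+H\mu\tau\}$$
on this interval. The sum in (A.2) for $\int d\Lambda\,\delta$ is at most
$$CZ(\mu\tau+H\mu\tau^{3/2}+H\mu^2\tau^2).$$
It follows that $Z\le Cb+CZ(H^{-1}+c^{1/2}+c)$. Choose $H$ large and then $c$ small. We obtain $Z\le2Cb$ and
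$$|\delta(t)-\delta(t_0)|\le2Cb(c^{1/2}+Hc)\le b/2.$$
Thus $|\delta|$ cannot reach $3b$ within time $c/\mu$. For a fixed small $b_0$ and all $b>0$ with $\varepsilon^{2/3}\le b\le b_0$, the distance between the flows therefore needs time at least $c/\log(1/b)$ to grow from $b$ to $4b$.

Put $\Delta=\|\gamma-\tilde\gamma\|_\infty$ and sum over successive first passage times. This gives $\sum 1/j\le C$, where $j$ ranges over the integers with
$$\varepsilon^{2/3}\le4^{-j}\le\min(b_0,\Delta/4).$$
If $\varepsilon=0$, divergence of the harmonic series forces $\Delta=0$. Otherwise, either this range is empty or its largest index is at most a constant times its smallest. In both cases $\Delta\lesssim\varepsilon^\nu$ for a fixed $\nu>0$. □

### A.3 Upper Bounds

Take $b,\ell$ as in (5). The usual bias bound and Bernstein's inequality on a grid show that, with probability at least $1-1/n$, step (A) gives
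$$\|\tilde f-f\|_{C^1(B_3)}\lesssim b^{\beta-1}.\tag{A.9}$$
The loss is bounded, so the exceptional event is negligible. Theorem 3.1(a) now proves Theorem 4.1(b), and also the upper bound in (c) for $\beta\ge3$.

For the rest of this subsection, let $1/2<\alpha<1$ and condition on a pilot satisfying (A.9). Then (H) holds and $r_n=\ell^{2\alpha}+b^{1+\alpha}$. For large $n$ we have $b^{5/4}\le\ell\le b$, and hence
$$b^{3\alpha}\le b^{2\alpha+\alpha^2}\le\ell^{2\alpha},\qquad b^\alpha\le\ell^{\alpha-1/4}.\tag{A.10}$$
Let $z$ be the corrected curve of $\gamma=\gamma_f$. By Lemma A.1, $z\in\mathcal C$ when $C_0$ is large enough. The continuation argument in the preceding proof shows that any two members of $\mathcal C$ are within $O(b^{2\alpha})$ of each other. Thus (A.8) holds throughout $\mathcal C$.

Put $U_\ell=\operatorname{grad}(u*\varphi_\ell)$. On $B_{3/2}$,
$$|U_\ell|\lesssim b^{1+\alpha},\quad|DU_\ell|\lesssim b^\alpha,\quad\|DU_\ell\|_{C^\alpha}\lesssim1,\quad|D^j(U-U_\ell)|\lesssim\ell^{1+\alpha-j}\ \ (j=0,1).$$
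Define
$$J(\xi)(t)=\int_0^t\{PU_\ell+Q(D_eU_\ell,D_eU_\ell)\}(\xi(s))\,ds.$$

**Lemma A.3.** For $\xi\in\mathcal C$,
$$\|\rho(z)-J(\xi)\|_\theta\lesssim r_n+b^{\alpha-\theta}\|z-\xi\|_\theta.$$

*Proof.* Integrate (A.7). Its remainder and the initial value $z(0)$ contribute $O(r_n)$. The linear terms satisfy
$$|(PU)(z)-(PU_\ell)(\xi)|\lesssim b^{\alpha-1}\ell^{1+\alpha}+b^{2\alpha-1}|z-\xi|\le\ell^{2\alpha}+b^{\alpha-\theta}|z-\xi|.$$
Replacing $Q_z(q,q)$ by $Q_\xi(q,q)$ costs $O(b^{3\alpha-1}|z-\xi|)$.

Set $q_\xi=(D_eU_\ell)(\xi)$, $a=Q_\xi(q+q_\xi,\cdot)$, and $y=U\circ\gamma-U_\ell\circ\xi$. Since $q=(DU\,e_f)\circ\gamma$, we have $\|a\|_\infty\lesssim b^\alpha$ and $[a]_\alpha\lesssim1$. The definition of $\mathcal C$ gives $q-q_\xi=\dot y+O(b^{3\alpha})$, so
$$Q_\xi(q,q)-Q_\xi(q_\xi,q_\xi)=a\dot y+O(b^{4\alpha}).$$
It remains to bound $\|\int a\,dy\|_\theta$. We split $y$ into three parts.

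1. For $y_1=(U-U_\ell)\circ\gamma$, use (A.4) with $\varepsilon=\ell^\alpha$ and $\sigma=\ell$. The contribution is $O(\ell^{2\alpha}+b^\alpha\ell^{\alpha+1/2})=O(\ell^{2\alpha})$, by (A.10).
2. For $y_2=U_\ell\circ\gamma-U_\ell\circ z$, use (A.4) with $\varepsilon=b^\alpha$ and $\sigma=b^{1+\alpha}$. The contribution is $O(b^{2\alpha+\alpha^2})=O(\ell^{2\alpha})$.
3. The last part is $y_3=U_\ell\circ z-U_\ell\circ\xi=V(z-\xi)$, with the matrix $V=\int_0^1DU_\ell(\xi+\kappa(z-\xi))\,d\kappa$. Interpolating between $\|V\|_\infty\lesssim b^\alpha$ and $[V]_\alpha\lesssim1$ gives $\|V\|_\theta\lesssim b^{\alpha-\theta}$. By (A.3), the contribution is $O(b^{\alpha-\theta}\|z-\xi\|_\theta)$. □

The batches exhaust the sample with exponentially small probability. We may therefore draw them from an infinite sample, so that they are independent Poisson processes with intensity $mf$.

**Lemma A.4.** Uniformly over nonrandom $\xi\in\mathcal C$, we have $E\|\hat J(\xi)-J(\xi)\|_\theta\lesssim\ell^{2\alpha}$.

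*Proof.* Each $\hat U^{(i)}$ has mean $U_\ell$, and $m\ell^d\to\infty$. For any fixed $p\ge2$, Rosenthal's inequality for Poisson sums gives
$$\|D^j(\hat U^{(i)}-U_\ell)(x)\|_{L^p}\lesssim(n\ell^{d+2+2j})^{-1/2}=\ell^{\alpha+3/4-j},\qquad j=0,1.$$
Let $Y(t)$ be the integrand of $\hat J(\xi)-J(\xi)$. It is centered because the two batches are independent. By (A.10),
$$\|Y(t)\|_{L^p}\lesssim b^{\alpha-1}\ell^{\alpha+3/4}+b^\alpha\ell^{\alpha-1/4}+\ell^{2\alpha-1/2}\lesssim\ell^{2\alpha-1/2}.$$
The variable $Y(t)$ depends only on points within $\ell$ of $\xi(t)$, and the first coordinate of $\xi$ has speed at least $1/4$. Divide $[s,t]$ into blocks of length $9\ell$, with one shorter block at the end. The integrals over odd blocks are then independent, as are those over even blocks. The Marcinkiewicz–Zygmund inequality gives
$$\Big\|\int_s^tY\Big\|_{L^p}\lesssim\ell^{2\alpha-1/2}\{\ell(t-s)\}^{1/2}=\ell^{2\alpha}(t-s)^{1/2}.$$
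Choose $p$ with $\theta<1/2-1/p$ and apply the moment form of Kolmogorov's continuity theorem. □

*Proof of the remaining upper bound in Theorem 4.1(c).* By (A.8), the choice of $\xi_{k+1}$, and the fact that $z\in\mathcal C$,
$$\|\xi_{k+1}-z\|_\theta\lesssim\|\rho(z)-\hat J(\xi_k)\|_\theta+1/n.$$
The new batches are independent of $\xi_k$, so Lemmas A.3 and A.4 yield
$$E\|\xi_{k+1}-z\|_\theta\le Cr_n+Cb^{\alpha-\theta}E\|\xi_k-z\|_\theta.$$
After the fixed number $k_0$ of steps, the error is $O(r_n+b^2)=O(r_n)$. Finally, $\|z-\gamma_f\|_\infty\lesssim b^{1+\alpha}\le r_n$. □

### A.4 Lower Bounds

Let $\psi$ be smooth and compactly supported in the open unit ball, with $\int\psi=0$. For $x\in B_1$ and any small $\ell>0$, define the bump
$$u_{x,\ell}(y)=\ell^\beta\psi((y-x)/\ell)/w(y).$$
It integrates to zero against volume. Finite signed sums of disjoint bumps have uniformly bounded $C^\beta$ norm, even if the radii differ. Indeed, a segment between two supports passes through points where all derivatives vanish. After multiplying $\psi$ by a small constant, adding any such sum to $f_0$ gives a smooth member of $\mathcal F_\beta$. Outside the bumps, its flow has velocity $v_1$.

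We call the second coordinate the *height*. A suitable bump raises the flow whichever sign it is given.

**Lemma A.5.** Let $2<\beta<3$. One can choose $\psi$ as above and $\varepsilon_0,c_1,C_1>0$ so that the following holds for all small $\ell$. Suppose that $f=f_0\pm u_{x,\ell}$ on the slab $|y_1-x_1|\le\ell$, and that its flow enters the slab within $\varepsilon_0\ell$ of $x-\ell v_1$. In crossing the slab, the flow gains height at least $c_1\ell^{1+2\alpha}$, and the net change in its last $d-1$ coordinates has norm at most $C_1\ell^{1+2\alpha}$.

*Proof.* Apply (A.6) with $g=f_0$. On the slab,
$$\dot z=v_1+Q(p,p)+O(\ell^{1+\alpha}+\ell^{3\alpha}),\qquad p=O(\ell^\alpha).$$
The remainder is $o(\ell^{2\alpha})$, the crossing time is $2\ell+o(\ell)$, and $z=\gamma$ on both faces. This gives the upper bound.

For the lower bound, put $\kappa_i=v_2^\top S^2G^{-1}v_i$. The nonzero vector $G^{-1}v_2$ is orthogonal to $e=v_1$ in the metric. Hence
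$$\kappa_2=\langle SG^{-1}v_2,SG^{-1}v_2\rangle>0,$$
and we can choose $H$ with $H\kappa_2-\kappa_1\ge1$ on $B_1$. Take a nonzero $\chi\in C_c^\infty(-1/2,1/2)$ with $\int\chi=0$. Let $\psi(y)$ be $\chi(y_1)-Hy_2\chi'(y_1)$, multiplied by a cutoff in $(y_2,\dots,y_d)$ that equals one near zero and is supported in the ball of radius $1/2$. Then $\int\psi=0$, and scaling $\chi$ makes $\psi$ as small as required.

Write time as $t_*+\ell s$, where $t_*-\ell$ is the entry time. During the crossing, $\gamma=x+\ell\{sv_1+O(\varepsilon_0)+o(1)\}$. With coefficients evaluated at $x$,
$$p=\pm\ell^\alpha\big\{w^{-1}\chi''(s)\,G^{-1}(v_1-Hv_2)+O(\varepsilon_0)+o(1)\big\}.$$
The second term of $Q$ in (3) has zero height. The height gained is therefore
$$\ell^{1+2\alpha}\Big\{w^{-2}(H\kappa_2-\kappa_1)\int\chi''(s)^2ds+O(\varepsilon_0)+o(1)\Big\},$$
uniformly in $x$ and the sign. Choose $\varepsilon_0$ small. □

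*Proof of Theorems 4.1(a) and 3.1(b).* Here $\alpha<1/2$. We build a chain of bumps that misses the axis $[0,T]v_1$ but amplifies a very small departure from it.

First place a seed bump $u_{\ell v_1,\ell}$ on the axis. The flow leaves its slab at a point $a_0$ of height $y_0\asymp\ell^{1+2\alpha}$. Given the current exit point $a_k$, of height $y_k$, place the next bump with radius $y_k/2$ and center $a_k+(y_k/2)v_1$. Let $a_{k+1}$ be the exit point from its slab. Stop when the height reaches a small fixed value $y_*$.

The slabs have disjoint interiors, and only the seed meets the axis. Lemma A.5 gives
$$y_k+cy_k^{1+2\alpha}\le y_{k+1}\le2y_k,$$
so the construction ends after finitely many steps. The slabs after the seed have total width
$$\sum_ky_k\lesssim\sum_k(y_{k+1}-y_k)y_k^{-2\alpha}\lesssim\int_0^{2y_*}y^{-2\alpha}dy\lesssim y_*^{1-2\alpha}.$$
The total transverse displacement is at most $2y_*C_1/c_1$. We can thus fix $y_*>0$, independently of $\ell$, so that for all small $\ell$ the construction lies in $B_1$ and ends before the first coordinate reaches $T/4$.

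Let $f_\ell^+$ be $f_0$ plus all the bumps, and let $f_\ell^-$ omit the seed. Both are smooth members of $\mathcal F_\beta$. The flow of $f_\ell^-$ is the axis, whereas that of $f_\ell^+$ has height at least $y_*$ at time $T$. The laws of the two samples differ in total variation by $O(n\ell^{\beta+d})$. For any given $n$, choose $\ell$ to make this distance at most $1/2$. Le Cam's two-point inequality gives $R_n(\beta)\ge y_*/4$.

Now let $\ell\to0$. Along a subsequence, $f_\ell^+$ and $f_\ell^-$ converge in $C^2(B_4)$ to the same $f\in\mathcal F_\beta$, equal to $f_0$ outside $B_1$, and their flows converge uniformly. Both limiting curves solve (2) for $f$. Their heights at time $T$ differ by at least $y_*$. □

*Proof of the lower bound in Theorem 4.1(c).* We treat the two terms of $r_n$ separately.

The first term matters only for $5/2<\beta<3$. Take $\ell$ as in (5), and place $N=\lfloor T/(8\ell)\rfloor$ bumps $u_i$ from Lemma A.5 at the points $(2i-1)\ell v_1$. For $\sigma\in\{-1,1\}^N$, put $f_\sigma=f_0+\sum_i\sigma_iu_i$. Since $NC_1\ell^{1+2\alpha}=o(\ell)$, induction shows that the flow satisfies the entry condition of Lemma A.5 at every bump. For every $\sigma$, its final height is thus at least $c\ell^{2\alpha}$. Under $f_0$, the final height is zero.

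Let $\mathbb P_0$ be the law of the sample under $f_0$, and let $\bar{\mathbb P}$ be the uniform mixture of its laws under the $f_\sigma$. Put $d_i=\int u_i^2/f_0\,d\mathrm{vol}\lesssim\ell^{2\beta+d}$. For independent uniform sign vectors $\sigma,\sigma'$,
$$1+\chi^2(\bar{\mathbb P},\mathbb P_0)=E\Big(1+\sum_i\sigma_i\sigma_i'd_i\Big)^n\le\exp\Big(\frac{n^2}2\sum_id_i^2\Big)\le\exp(Cn^2\ell^{4\beta+2d-1})=e^C.$$
Hence $\int\min(d\bar{\mathbb P},d\mathbb P_0)\ge e^{-C}/2$. Le Cam's inequality, applied to the final height, gives $R_n(\beta)\gtrsim\ell^{2\alpha}$.

For the second term, let $\beta>5/2$ be arbitrary. Choose instead a bump shape $\psi$ for which $\nabla\psi(0)$ is a nonzero multiple of $v_2$. Use the radius $\ell=c_0b$, with $b$ as in (5) and $c_0$ small. Put $t_i=(2i-1)\ell$, $x_i=t_iv_1$, and $f_i=f_0+u_{x_i,\ell}$ for $i\le N=\lfloor T/(8\ell)\rfloor$.

The flow of $f_i$ follows the axis until time $t_i-\ell$. By (A.6) with $g=f_0$, its corrected curve satisfies
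$$z(t_i)=x_i+O(\ell^\beta+\ell^{2\beta-3})=x_i+o(\ell^{\beta-1}).$$
By (4), first $\gamma_{f_i}(t_i)-x_i=O(\ell^{\beta-1})=o(\ell)$, and then
$$\gamma_{f_i}(t_i)-x_i=\ell^{\beta-1}\big\{(w^{-1}SG^{-1})(x_i)\nabla\psi(0)+o(1)\big\}.$$
The vector $SG^{-1}v_2$ is bounded away from zero. On the other hand, $\gamma_{f_j}(t_i)=x_i$ for $j=0$ and for $j>i$. The $N+1$ flows are therefore pairwise separated by a multiple of $\ell^{\beta-1}$.

The Kullback–Leibler divergences of the sample laws from $\mathbb P_0$ are at most $Cn\ell^{2\beta+d}=Cc_0^{2\beta+d}\log n$. For small $c_0$, this is less than $(\log N)/10$. Fano's method (Tsybakov 2009, theorem 2.5) gives $R_n(\beta)\gtrsim b^{\beta-1}$. □

### A.5 The Corollaries

*Proof of Corollary 4.1.* For fixed $n$, the lower bounds involve finitely many smooth densities. On this finite set, $\gamma_{f,h}\to\gamma_f$ uniformly by Proposition 2.1. The triangle inequality completes the proof. □

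*Proof of Corollary 6.1.* The proof of Theorem 3.1(a) uses neither positivity nor normalization of $f$, and it applies to any simple eigenvalue. It also localizes. Given a $C^{5/2}$ function with a simple eigenvalue at a point, choose a smooth $f_0$ with the same 2-jet there, and take $T=r$ small. When $T=r$, the constant $\eta$ can be kept fixed as $r$ decreases, so the required $C^2$ closeness holds.

Now consider a point of a $C^{2,a}$ hypersurface. Inversion preserves lines of curvature and the multiplicities of principal curvatures. After inverting about a center lying on none of the curvature spheres or hyperplanes at that point, we may assume that all principal curvatures there are nonzero.

The Gauss map is then a local $C^{1,a}$ diffeomorphism. Its inverse is the gradient of the one-homogeneous extension of the support function $f$, so $f\in C^{2,a}$. The differential of this inverse is $\operatorname{Hess}f+fI$. Lines of curvature thus correspond to integral curves of eigenvectors of $A_f$, and uniqueness follows for $a\ge1/2$.

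For $a<1/2$, take the density on the sphere constructed for Theorem 3.1(b), with $\beta=2+a$. Add a constant large enough that $\operatorname{Hess}f+fI$ is positive definite. This leaves the eigenvectors unchanged and produces the support function of a strictly convex $C^{2,a}$ hypersurface. The two fine-scale flows give distinct lines of the same simple principal curvature through one point. □
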